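# Perturbations suffice to learn feedback weights in deep non-linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that cannot copy its forward weights into its feedback pathway can try to learn them from the effect of neural noise on the loss. Lansdell, Prakash and Kording showed that this is consistent for the top layer of a non-linear network, and for all layers of a linear one. They assume an analytic loss, full-rank error signals, frozen forward weights and vanishing noise. We remove each of these restrictions. We prove that their estimator is consistent in non-linear networks of any depth, including ReLU networks, with a finite-sample bound. Recovering the gradient needs no rank condition. We then analyze online rules that run while the forward weights are trained. One has a total error that is optimal in the width. Another converges to the exact gradient at any fixed noise level, and under the rank condition it converges exponentially to the exact weights. In smooth networks with bounded weights, both attain the leading term of the standard convergence bound for backpropagation.

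## 1 Introduction

A neuron deep in a circuit affects behavior only through many other neurons. To learn, it needs some estimate of that effect, and how the brain supplies one is an open question.

One answer is to correlate fluctuations in activity with a global reward (Williams, 1992; Fiete & Seung, 2006). This needs almost no circuitry, but its variance grows with the number of neurons (Werfel et al., 2005). Backpropagation avoids that variance, at the price of feedback weights that equal the forward weights. Fixed random feedback is sometimes enough for learning (Lillicrap et al., 2016), though it does not deliver the gradient.

Lansdell et al. (2020) combined the two approaches. They use node perturbation to train the feedback weights, which then provide a synthetic gradient (Jaderberg et al., 2017). Their main result is that a least squares estimator recovers the forward weights as first the sample size diverges and then the noise vanishes. It covers the top layer of a non-linear network and every layer of a linear network. They leave deep non-linear networks open, and note that their assumptions exclude ReLU units and include a rank condition that is hard to verify.

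Later work has studied other ways to learn feedback:

- Meulemans et al. (2021) analyze noise-driven feedback learning on one fixed input.
- Ernoult et al. (2022) give a layer-wise objective that matches Jacobians in expectation as the noise vanishes.
- The rules of Max et al. (2024) and Bacho & Chu (2024) target Jacobians averaged over the data, which leaves a bias in deep non-linear networks.
- Casnici et al. (2026) prove that feedback can track changing forward weights under an infinite separation of timescales. Their update reads the forward weights, and its gradients are exact in the linear case.

To our knowledge, no earlier result shows that feedback trained from perturbations of the loss recovers the gradient of a deep non-linear network.

Here we prove this, first for the original estimator and then for three online rules. The last of these handles any depth, a fixed noise level, degenerate error signals and moving forward weights at the same time.

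## 2 Feedback weights learned from perturbations

A network with $N$ hidden layers processes an example $z=(x,y)$ by
$$h^0=x,\qquad a^i=W^ih^{i-1}+b^i,\qquad h^i=\sigma(a^i)\in\mathbb R^{n_i},\qquad \mathcal L=\ell(a^{N+1},y).$$
Any output non-linearity is part of $\ell$. The biases are fixed and may be zero. There are $n=\sum_{i=1}^N n_i$ hidden units. Vectors without a layer index are stacked over $i=1,\dots,N$, and $|\cdot|$ is the Euclidean or Frobenius norm.

### 2.1 Basic setup

Starting from $e^{N+1}=\tilde e^{N+1}=\nabla\ell(a^{N+1},y)$, the true gradient $\lambda^i=\partial\mathcal L/\partial h^i$ and the synthetic gradient $g^i$ satisfy
$$\begin{aligned}\lambda^i&=(W^{i+1})^\top e^{i+1}, & e^i&=\sigma'(a^i)\circ\lambda^i,\\ g^i&=(B^{i+1})^\top\tilde e^{i+1}, & \tilde e^i&=\sigma'(a^i)\circ g^i.\end{aligned}\tag{1}$$
The feedback matrices $B=(B^2,\dots,B^{N+1})$ have $P$ entries in total. We study the gradient error $u=g-\lambda$ and the weight error $D=(B^i-W^i)_{i=2}^{N+1}$.

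### 2.2 Stochastic networks and least squares

A second pass perturbs all hidden units at once, with noise $\xi$ of amplitude $c>0$:
$$\check h^0=x,\qquad \check a^i=W^i\check h^{i-1}+b^i,\qquad \check h^i=\sigma(\check a^i)+c\,\xi^i .$$
Let $s=(\ell(\check a^{N+1},y)-\mathcal L)/c$. The node perturbation estimate of $\lambda$ is $\hat\lambda=s\xi$. Given $T$ trials, the estimator of Lansdell et al. is
$$\hat B^{i+1}\in\arg\min_{B}\sum_t\big|B^\top\tilde e^{i+1}_t-\hat\lambda^i_t\big|^2,\qquad i=N,\dots,1.\tag{2}$$
Each $\tilde e^{i+1}$ uses the matrices already fitted above it, and all layers share the same trials.

### 2.3 Training the feedback online

In the online setting both pathways change after every trial:
$$W^i\leftarrow\frac{W^i-\eta\,\tilde e^i(h^{i-1})^\top}{1+\gamma\eta},\qquad B^{i+1}\leftarrow\mathrm{Proj}\,\frac{B^{i+1}-U^{i+1}}{1+\gamma\eta}.\tag{3}$$
Here $\eta\ge0$ is the learning rate, $\gamma\ge0$ is an optional weight decay, and Proj keeps the feedback weights bounded. We consider three choices of $U$.

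The *regression rule* is the gradient step on (2) used by Lansdell et al.:
$$U^{i+1}=\alpha\,\tilde e^{i+1}(g^i-s\xi^i)^\top.\tag{4}$$

The *residual rule* has the same mean, but broadcasts the difference between the predicted and observed change in loss:
$$U^{i+1}=\alpha\,\big(\langle g,\xi\rangle-s\big)\,\tilde e^{i+1}(\xi^i)^\top.\tag{5}$$

The *secant rule* makes this prediction with finite differences. Let $\bar\sigma^i_j=(\sigma(\check a^i_j)-\sigma(a^i_j))/(\check a^i_j-a^i_j)$, read as $\sigma'(a^i_j)$ when the denominator is zero. Let $\bar e^{N+1}$ be the average of $\nabla\ell(\cdot,y)$ over the segment from $a^{N+1}$ to $\check a^{N+1}$. For squared error on linear outputs, this is the mean of the two output errors. Set $\bar g^i=(B^{i+1})^\top\bar e^{i+1}$ and $\bar e^i=\bar\sigma^i\circ\bar g^i$. Then
$$\delta=\langle\bar g,\xi\rangle-s,\qquad \Phi^{i+1}=\frac{\bar e^{i+1}(\check h^i-h^i)^\top}{c},\qquad U=\frac{\delta\,\Phi}{1+|\Phi|^2}.\tag{6}$$

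No rule reads $W$. Each synapse uses only signals at its two ends and a global scalar.

## 3 Theoretical results

This section gives informal statements. Appendix A has the precise versions and the proofs. By the *rank condition* we mean that $\mathbb E[e^i(e^i)^\top]$ is invertible for $2\le i\le N+1$.

**Theorem 1 (informal).** *Fix a network of any depth with a Lipschitz activation. As $c\to0$ and $T\to\infty$, at any relative speed, the estimator (2) recovers the true gradient in every layer. Under the rank condition it also recovers the weights. For smooth networks and bounded data, the squared errors are $O_p(c^2+T^{-1}\log^3T)$.*

The difficulty is that the regressors $\tilde e^{i+1}$ depend on the same noise as the targets. They are, however, polynomials in $B$, so we can control the noise uniformly over every value they could take.

Next we let the forward weights move. Write $\varepsilon$ for the error of the linearization $s\approx\langle\lambda,\xi\rangle$. It is $O(c)$ in smooth networks.

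**Theorem 2 (informal).** *With bounded weights and any bounded sequence of examples, the residual rule with $\alpha$ of order $1/n$ satisfies*
$$\sum_{t<T}\mathbb E|g_t-\lambda_t|^2\lesssim n|D_0|^2+T\,(n\varepsilon^2+n^2\eta^2).$$
*The constants are explicit in the depth and the norm bounds. The regression rule obeys a similar bound with an extra variance term. With frozen $W$, independent examples and the rank condition, the residual rule brings $B$ exponentially fast to within $O(\varepsilon)$ of $W$.*

Tracking needs no rank condition for the following reason. The update to $W^{i+1}$ has left factor $\tilde e^{i+1}$, and so does the update to $B^{i+1}$. Forward learning therefore creates mismatch only in a direction that is being corrected on the same trial.

Finally, the noise need not be small.

**Theorem 3 (informal).** *Use the secant rule with Gaussian noise of any fixed amplitude.*

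*(a) With frozen $W$, independent examples and any initial $B$, we have $\sum_{t=0}^\infty\mathbb E|g_t-\lambda_t|^2<\infty$. Under the rank condition, $B_t\to W$ exponentially fast. ReLU units are allowed.*

*(b) In analytic networks with bounded, moving weights, $\sum_{t<T}\mathbb E|g_t-\lambda_t|^2\le C(|D_0|^2+\eta^2T)$, with no rank condition.*

The key is the exact identity $\delta=\langle B-W,\Phi\rangle$. However non-linear the network and however large the noise, each trial yields an error-free linear measurement of the weight mismatch.

## 4 Applications

### 4.1 Training without weight transport

**Corollary 1 (informal).** *In smooth networks with bounded weights, training with the residual rule and small noise gives*
$$\frac1T\sum_{t<T}\mathbb E|\nabla F(W_t)|^2\le\varsigma\sqrt{2\beta F_0/T}+O(T^{-3/4}).$$
*In analytic networks the secant rule gives the same bound at any fixed noise level. The regression rule gives $O(T^{-2/5})$.*

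Here $F$ is the objective, $\beta$ its smoothness constant, $F_0$ the initial gap, and $\varsigma^2$ the variance of the *backpropagated* gradient. The leading term is the standard one for stochastic gradient descent (Ghadimi & Lan, 2013). The variance of node perturbation does not enter it. For tanh or sigmoid classifiers with weight decay, the weights are automatically bounded (Section A.6).

### 4.2 Networks with degenerate error signals

The rank condition fails in common cases. With softmax cross-entropy the output errors sum to zero. In a linear network $e^i$ is a fixed linear image of $e^{N+1}$, so the condition fails if any layer $i\ge2$ is wider than the output. All our conclusions about gradients still apply.

### 4.3 How many perturbations are needed?

**Proposition 1 (informal).** *Any learner that sees only the loss of the perturbed pass has worst-case total gradient error at least of order $n|D_0|^2$.*

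Thus the first term of Theorem 2 is optimal at any fixed depth. The same example shows that (2) has squared error of order $1/T$ even when $\varepsilon=0$. Exponential convergence therefore requires changing the estimator.

## 5 Discussion

Perturbations of a scalar loss can teach a feedback pathway to compute the gradient of a deep non-linear network, and can keep it accurate during learning.

There are limits to these results, and we report no experiments. The constants in Theorems 1 and 2 can grow exponentially with depth when layers have operator norm above one. Those in Theorem 3 are not explicit. Every rule needs a noise-free reference pass. The secant rule also needs each unit's own response to the noise, so Proposition 1 does not apply to it, and during training it needs a second feedback pass.

Weight symmetry can be reached in other ways. If paired synapses receive identical increments, weight decay removes their difference geometrically (Kolen & Pollack, 1994). Weight mirrors correlate the activity of adjacent layers (Akrout et al., 2019; Ikemoto, 2026). Our rules never pass the forward increment to the feedback synapse, and the theorems allow $\gamma=0$.

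Several ingredients are borrowed. Rules (5) and (6) adapt the least-mean-squares and Kaczmarz (1937) updates. Hanzely et al. (2018) use such updates to track a gradient vector from sketches, and Cesa-Bianchi et al. (1996) use a distance potential to bound the total error of linear prediction. Backpropagating secant slopes is the rescale rule of DeepLIFT (Shrikumar et al., 2017), whose summation property is the case $B=W$ of Lemma 3. Lemma 4 is a Bernstein inequality for analytic families, of the kind proved by Fefferman & Narasimhan (1995).

## A Proofs

Each result names the assumptions it uses from this list. Initial weights are deterministic unless stated otherwise.

- **A1.** The noise is drawn afresh on each trial, independently of the past and of the current example. Its coordinates are i.i.d. subgaussian with mean 0 and variance 1. Put $K=\mathbb E\xi_j^4\ge1$.
- **A2.** The activation $\sigma$ is 1-Lipschitz. On each trial, $\sigma$ and $\ell(\cdot,y)$ are almost surely differentiable at the noise-free preactivations. When $W$ is frozen and $z\sim\rho$, we also require $|\ell(a^{N+1}+v,y)-\mathcal L|\le M(z)(|v|+|v|^2)$ for all $v$, where $\mathbb EM^q<\infty$ for some $q>2$.
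- **A3.** For some $\mu>0$, $\mathbb E_{z\sim\rho}[e^i(e^i)^\top]\succeq\mu I$ for $2\le i\le N+1$.
- **A4.** The examples lie in a compact set. There are compact convex sets $\mathcal K^i$ with $W^i_t\in\mathcal K^i$ for all $t$, almost surely. Each $B^i$ starts in $\mathcal K^i$, and Proj is the Euclidean projection onto that set. For all such weights and examples, $|\tilde e^i|\le G$, $|h^i|\le H$ (including $i=0$) and $|\lambda|\le\Lambda$.

Let $\kappa$ bound the operator norms of $W^2,\dots,W^N$. Under A4, let it bound those of all matrices in $\mathcal K^2,\dots,\mathcal K^N$. Define
$$w_1=1,\qquad w_{i+1}=1+\kappa^2w_i,\qquad \bar w=\sum_{i=1}^Nw_i,\qquad \bar n=\sum_{i=1}^Nw_in_i.$$
Write $\langle v,v'\rangle_w=\sum_iw_i\langle v^i,v'^i\rangle$, with norm $|\cdot|_w$, and $|D|_w^2=\sum_iw_i|D^{i+1}|^2$. Set $u^{N+1}=0$. The weights $w_i$ are chosen so that
$$\sum_{i=1}^Nw_i\big(|u^i|^2-\kappa^2|u^{i+1}|^2\big)=|u|^2.\tag{7}$$

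Expanding (1) over paths gives
$$g=A(z)\,\pi(B),\qquad\lambda=A(z)\,\pi(W).\tag{8}$$
The vector $\pi(B)$ lists the products of feedback weights along all paths from an output unit to a hidden unit. These are monomials of degree at most $N$. Each entry of $A(z)$ is zero, or an entry of $e^{N+1}$ times a product of slopes $\sigma'(a^i_j)$. In particular $A$ does not depend on $B$.

### A.1 Two preliminary estimates

**Lemma 1.** *Assume A2 and let $r^i=(D^{i+1})^\top\tilde e^{i+1}$. Then*
$$|u^i-r^i|\le\kappa|u^{i+1}|,\qquad 2\langle r,u\rangle_w\ge|u|^2+|r|_w^2.\tag{9}$$
*If A3 holds and $\kappa$ also bounds the operator norms of $B^2,\dots,B^N$, then*
$$\mu|D|_w^2\le4w_N\,\mathbb E_z|u|^2.\tag{10}$$

*Proof.* We have $u^i=r^i+(W^{i+1})^\top(\tilde e^{i+1}-e^{i+1})$ and $|\tilde e^{i+1}-e^{i+1}|\le|u^{i+1}|$. This gives the first inequality. It follows that
$$2\langle r^i,u^i\rangle=|r^i|^2+|u^i|^2-|u^i-r^i|^2\ge|r^i|^2+|u^i|^2-\kappa^2|u^{i+1}|^2.$$
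Multiplying by $w_i$, summing and using (7) gives the second.

For (10), write instead $u^i=(D^{i+1})^\top e^{i+1}+(B^{i+1})^\top(\tilde e^{i+1}-e^{i+1})$. By A3,
$$\mu|D^{i+1}|^2\le2\,\mathbb E_z|u^i|^2+2\kappa^2\,\mathbb E_z|u^{i+1}|^2.$$
Multiply by $w_i$ and sum, using $w_i\le w_N$, and $\kappa^2w_i\le w_N$ for $i<N$. ∎

Let $R=s-\langle\lambda,\xi\rangle$ and $\varepsilon(c)^2=\max_j\mathbb E[R^2\xi_j^2]$, where $j$ ranges over hidden units.

**Lemma 2.** *Assume A1–2, with $W$ frozen and $z\sim\rho$. Then $\varepsilon(c)\to0$ as $c\to0$. If $\sigma'$ and $\nabla\ell(\cdot,y)$ are Lipschitz, uniformly in $y$, then $\varepsilon(c)=O(c)$. This last bound also holds uniformly over the weights and examples in A4.*

*Proof.* Since $\sigma$ is Lipschitz, $|\check a^{N+1}-a^{N+1}|\le Cc|\xi|$. Also $|e^{N+1}|\le M$, so $|\lambda|\le CM$. For $c\le1$ this gives $|R|\le CM(|\xi|+|\xi|^2)$. By the chain rule $R\to0$ almost surely, and dominated convergence applies.

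In the smooth case, view the perturbed loss as a function of $v=c\xi$. By (1), its gradient differs from $\lambda$ by at most $C(1+|e^{N+1}|)|v|$. Hence $|R|\le Cc(1+|e^{N+1}|)|\xi|^2$. ∎

### A.2 The least squares estimator

Write $\|f\|_T^2=T^{-1}\sum_t|f(z_t)|^2$ and $\Lambda_T^2=\mathbb E\max_t|\lambda(z_t)|^2$.

**Theorem 1.** *Assume A1–2, with $W$ frozen and examples i.i.d. from $\rho$. Let $\hat B$ be any measurable solution of (2), and let $u$ be its gradient error. Then*
$$\mathbb E\|u\|_T^2\le\Delta:=\bar n\Big(2\varepsilon(c)^2+\frac{CP\Lambda_T^2\log^3(2NT)}{T}\Big),\tag{11}$$
*where $C$ depends only on the noise law. Along any sequence with $c\to0$ and $T\to\infty$, we have $\Delta\to0$, and the error on a fresh example satisfies $\mathbb E_z|u|^2=O_p(\Delta)$. Under A3, also $|\hat B^i-W^i|^2=O_p(\Delta)$ for $2\le i\le N+1$.*

We use Warren's bound in the form given by Goldberg & Jerrum (1995): $m\ge P$ polynomials of degree at most $d$ in $P$ variables realize at most $(8\mathrm e\,dm/P)^P$ sign patterns in $\{-,0,+\}^m$. By padding the list, the count is at most $(8\mathrm e\,dm)^P$ for every $m\ge1$.

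*Proof. Reduction to one layer.* For a unit $j$ in layer $i$, regard $g_j,\lambda_j,\hat\lambda_j$ as vectors in $\mathbb R^T$. Let $\Pi$ be the orthogonal projection onto the span of the coordinates of $\tilde e^{i+1}$. Every solution of (2) has $g_j=\Pi\hat\lambda_j$, so
$$|u_j|^2=|\Pi(\hat\lambda_j-\lambda_j)|^2+|(I-\Pi)\lambda_j|^2.$$
The coordinates of $(W^{i+1})^\top\tilde e^{i+1}$ lie in the range of $\Pi$. Comparing $\lambda^i$ with them gives
$$\|u^i\|_T^2-\kappa^2\|u^{i+1}\|_T^2\le\frac1T\sum_{j}|\Pi(\hat\lambda_j-\lambda_j)|^2.$$
Fix $j$. On trial $t$ we have $\hat\lambda_{t,j}-\lambda_{t,j}=R_t\xi_{t,j}+\zeta_t$, where $\zeta_t=\langle\lambda_t,\xi_t\rangle\xi_{t,j}-\lambda_{t,j}$. The first term has second moment at most $\varepsilon(c)^2$. By (7), the bound (11) follows once we show
$$\mathbb E|\Pi\zeta|^2\le CP\Lambda_T^2\log^3(2NT).\tag{12}$$

*A uniform bound on the noise.* Condition on the examples. Let $f(B)=(g_j(B;z_t))_t\in\mathbb R^T$, and let $S$ be the set of all vectors $f(B)/|f(B)|$ with $B\in\mathbb R^P$ and $f(B)\ne0$. This set does not depend on the noise. It contains every unit vector in the range of $\Pi$, as one sees by varying column $j$ of $B^{i+1}$. If $S$ is empty, then $\Pi=0$ and there is nothing to prove.

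Consider the polynomials $f_t$ and $T^2f_t^2-k^2|f|^2$, for all trials $t$ and $1\le k\le T$. Their signs determine each coordinate of $f/|f|$ to within $1/T$. There are at most $2T^2$ of them, of degree at most $2N$. Choosing one vector per sign pattern gives a set $S_0\subset S$ of size at most $J=(32\mathrm eNT^2)^P$ that approximates $S$ to within $1/T$ in every coordinate. Therefore
$$|\Pi\zeta|\le\max_{v\in S_0}|\langle v,\zeta\rangle|+\max_t|\zeta_t|.$$

The $\zeta_t$ are independent and centered. Symmetrize them with independent signs $\epsilon_t$. Given $\zeta$, the sum $\sum_t\epsilon_tv_t\zeta_t$ is subgaussian with variance proxy $\max_t\zeta_t^2$. The subgaussian maximal inequality gives
$$\mathbb E\max_{v\in S_0}\langle v,\zeta\rangle^2\le C\log(2J)\,\mathbb E\max_t\zeta_t^2.$$
Each $\zeta_t$ is a centered product of two subgaussian variables, so its subexponential norm is at most $C|\lambda_t|$. Thus $\mathbb E\max_t\zeta_t^2\le C\log^2(2T)\max_t|\lambda_t|^2$. Averaging over the examples proves (12).

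*Consistency of the gradient.* We have $\Lambda_T^2\le(T\,\mathbb E|\lambda|^q)^{2/q}$ with $q>2$. Together with Lemma 2, this shows $\Delta\to0$.

By (8), for every $B$ the coordinates of $u$ lie in the span of the entries of $A$. This is a fixed finite-dimensional subspace of $L^2(\rho)$. Apply the law of large numbers to the Gram matrix of an orthonormal basis. With probability tending to one, $\mathbb E_zf^2\le2\|f\|_T^2$ for all $f$ in the subspace. Markov's inequality and (11) give $\mathbb E_z|u|^2=O_p(\Delta)$.

*Consistency of the weights.* Under A3, with probability tending to one, $\|v^\top e^{i+1}\|_T\ge\frac34\sqrt\mu\,|v|$ for all $v$, and $\|\tilde e^{i+1}-e^{i+1}\|_T\le\|u\|_T\le\frac14\sqrt\mu$. Apply these to the columns of $D^{i+1}$ and use (9):
$$\tfrac12\sqrt\mu\,|D^{i+1}|\le\|r^i\|_T\le(1+\kappa)\|u\|_T.\qquad∎$$

### A.3 The regression and residual rules

Under A4 the updated $W^{i+1}$ lies in $\mathcal K^{i+1}$, so projection cannot increase the distance to it. Hence (3) gives, for any rule,
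$$|D^{i+1}_{t+1}|\le\big|D_t^{i+1}-U^{i+1}+\eta\,\tilde e^{i+1}(h^i)^\top\big|.\tag{13}$$
We write $\mathbb E_t$ for the expectation over the noise of trial $t$, given the past and $z_t$.

**Theorem 2.** *Assume A1, A2 and A4. Each example may depend arbitrarily on earlier trials. Suppose $\mathbb E[R_t^2\xi_{t,j}^2]\le\varepsilon^2$ for all $t,j$, and let $0<\alpha\le\alpha_*:=1/(4K\bar nG^2)$. Put $\iota=1$ for rule (4) and $\iota=0$ for rule (5). Then*
$$\sum_{t<T}\mathbb E|u_t|^2\le\frac{2|D_0|_w^2}{\alpha}+T\Big(6\bar n\varepsilon^2+\frac{6\bar wH^2\eta^2}{\alpha^2}+\iota\frac{\alpha}{\alpha_*}\Lambda^2\Big).\tag{14}$$
*If also $\eta=0$, the examples are i.i.d. and A3 holds, then rule (5) satisfies*
$$\mathbb E|D_t|_w^2\le\exp\Big(-\frac{\alpha\mu t}{8w_N}\Big)|D_0|_w^2+\frac{24w_N\bar n\varepsilon^2}{\mu}.$$

*Proof.* The matrix on the right of (13) equals $D_t^{i+1}-\alpha\tilde e^{i+1}(p^i+v^i)^\top$, where
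$$v=-R\xi-\frac\eta\alpha h,\qquad p=\begin{cases}g-\langle\lambda,\xi\rangle\xi&\text{for (4)},\\ \langle u,\xi\rangle\xi&\text{for (5)}.\end{cases}$$
In both cases $\mathbb E_tp=u$. For any fixed vector $f$, A1 gives $\mathbb E[\langle f,\xi\rangle^2\xi_j^2]\le K|f|^2$. Since $w_N\le K\bar n$, both cases satisfy
$$\mathbb E_t|p|_w^2\le K\bar n\,(|u|^2+\iota\Lambda^2).$$
Square (13) and sum with weights $w_i$:
$$\mathbb E_t|D_{t+1}|_w^2\le|D_t|_w^2-2\alpha\langle r,u\rangle_w-2\alpha\langle r,\mathbb E_tv\rangle_w+2\alpha^2G^2\,\mathbb E_t\big(|p|_w^2+|v|_w^2\big).$$
By (9), the second term is at most $-\alpha|u|^2-\alpha|r|_w^2$. The third is at most $\alpha|r|_w^2+\alpha\mathbb E_t|v|_w^2$, so the terms in $r$ cancel. Also $2\alpha^2G^2K\bar n=\alpha^2/(2\alpha_*)\le\alpha/2$. This leaves
$$\mathbb E_t|D_{t+1}|_w^2\le|D_t|_w^2-\frac\alpha2|u_t|^2+\frac{3\alpha}2\mathbb E_t|v|_w^2+\iota\frac{\alpha^2\Lambda^2}{2\alpha_*}.\tag{15}$$
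Now $\mathbb E|v|_w^2\le2\bar n\varepsilon^2+2\bar wH^2\eta^2/\alpha^2$. Taking expectations and summing over $t$ proves (14).

For the last claim, $z_t$ is independent of $B_t$, so (10) and (15) give
$$\mathbb E|D_{t+1}|_w^2\le\Big(1-\frac{\alpha\mu}{8w_N}\Big)\mathbb E|D_t|_w^2+3\alpha\bar n\varepsilon^2.$$
The factor lies in $(0,1)$ because $\mu\le G^2$. Iterating completes the proof. ∎

### A.4 The secant rule

**Lemma 3.** *If $\ell(\cdot,y)$ is $C^1$, then $\delta=\langle D,\Phi\rangle$ for every $B$, $\xi$ and $c>0$.*

*Proof.* Let $d^i=\check h^i-h^i$. The definitions of $\bar\sigma$ and $\bar e^{N+1}$ give the exact relations
$$d^0=0,\qquad c\xi^i=d^i-\bar\sigma^i\circ W^id^{i-1},\qquad cs=\langle\bar e^{N+1},W^{N+1}d^N\rangle.$$
Therefore
$$c\langle\bar g,\xi\rangle=\sum_{i=1}^N\langle\bar e^{i+1},B^{i+1}d^i\rangle-\sum_{i=2}^N\langle\bar e^i,W^id^{i-1}\rangle.$$
Subtracting $cs$ leaves $\sum_{i=1}^N\langle\bar e^{i+1},D^{i+1}d^i\rangle=c\langle D,\Phi\rangle$. ∎

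Put $\psi=\delta^2/(1+|\Phi|^2)$. Lemma 3 gives $\langle D,U\rangle=\psi$, and so
$$|U|^2\le\psi,\qquad|D-U|^2\le|D|^2-\psi.\tag{16}$$
It remains to show that $\psi$, which is measured at finite noise, controls the error in the noise-free gradient. For moving weights we use the next lemma.

**Lemma 4.** *Let $f(\theta,\xi)$ be real analytic on $\mathbb R^d\times\mathbb R^n$, and let $\Theta\subset\mathbb R^d$ be a closed ball. There is a constant $C$ such that*
$$|\nabla_\xi f(\theta,0)|^2\le C\int_{|\xi|\le1}f(\theta,\xi)^2\,d\xi\qquad\text{for all }\theta\in\Theta.$$

The proof uses two facts (Hironaka, 1973; Bierstone & Milman, 1988). First, a bounded set defined from globally analytic functions by inequalities, Boolean operations and quantifiers over compact balls is subanalytic. Second, if $\chi_0$ lies in the closure of a subanalytic set $X$, there is an analytic curve $\chi$ on $(-1,1)$ with $\chi(0)=\chi_0$ and $\chi((0,1))\subset X$.

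*Proof.* Let $M_0(\theta)$ and $M_1(\theta)$ be the maxima of $|f|$ and $|\nabla_\xi f|$ over $|\xi|\le1$. We claim that $M_1\le C_0M_0$ on $\Theta$ for some $C_0\ge1$. If not, the subanalytic set
$$X=\{(\theta,\tau)\in\Theta\times(0,1]:M_0(\theta)<\tau M_1(\theta)\}$$
has a point $(\theta_0,0)$ in its closure. Take an analytic curve $(\theta(t),\tau(t))$ through that point which lies in $X$ for $t>0$.

Since $M_1>0$ on $X$, the analytic function $f(\theta(t),\xi)$ is not identically zero. It therefore equals $t^kf_1(t,\xi)$ for some $k\ge0$, with $f_1$ analytic and $f_1(0,\cdot)\not\equiv0$. By analyticity, $f_1(0,\cdot)$ does not vanish identically on the unit ball. As $t\downarrow0$, it follows that $M_0(\theta(t))/t^k$ has a positive limit, while $M_1(\theta(t))/t^k$ stays bounded. Since $\tau(t)\to0$, this contradicts $M_0<\tau M_1$ and proves the claim.

Consequently $|f(\theta,\cdot)|\ge M_0/2$ on the part of the unit ball within distance $1/(2C_0)$ of a maximizer. That region has volume at least some $V>0$ independent of $\theta$. The integral is thus at least $VM_0^2/4\ge VM_1^2/(4C_0^2)$. ∎

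**Theorem 3.** *Assume A1–2 with Gaussian noise, let $\ell(\cdot,y)$ be $C^1$, and fix any $c>0$. Use rule (6).*

*(a) Let $\eta=0$, let the examples be i.i.d., and omit the projection. From any $B_0$, the distance $|D_t|$ is non-increasing and $\sum_{t=0}^\infty\mathbb E|u_t|^2<\infty$. Under A3 there is $\nu\in(0,1)$ with $\mathbb E|D_t|^2\le(1-\nu)^t|D_0|^2$, and $D_t\to0$ almost surely. The constants depend on the network, $\rho$, $c$ and $|D_0|$.*

*(b) Assume A4, and let $\sigma$ and $\ell$ be real analytic in all their arguments. Each example may depend arbitrarily on earlier trials. Then*
$$\sum_{t<T}\mathbb E|u_t|^2\le C\big(|D_0|^2+\eta^2T\big),$$
*where $C$ does not depend on $T$, $\eta$, $\gamma$ or the sequence of examples, given the sets in A4.*

*Proof of (a).* Monotonicity is (16). Thus $B_t$ stays in the ball $\mathcal B$ of radius $|D_0|$ about $W$.

As in (8), $\bar g=\bar A(z,\xi)\pi(B)$, with $\bar A$ built from $\bar e^{N+1}$ and the secant slopes. For almost every $z$, A2 and the continuity of $\nabla\ell$ give $\bar A(z,\xi)\to A(z)$ as $\xi\to0$. Lemma 3 at $B=W$ gives $s=\xi^\top\bar A\,\pi(W)$. With $v=\pi(B)-\pi(W)$, we therefore have
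$$u=Av,\qquad\delta=\xi^\top\bar Av.$$
Let $\Omega(z,\xi)=1+\max_{B\in\mathcal B}|\Phi|^2+|\xi|^2|\bar A|^2$. On the finite-dimensional space of all vectors $v$ indexed by paths, define
$$Q_1(v)=\mathbb E|Av|^2,\qquad Q_2(v)=\mathbb E\big[(\xi^\top\bar Av)^2/\Omega\big].$$
Both are finite positive semidefinite quadratic forms.

Suppose $A(z)v\ne0$. Then $\xi^\top\bar Av>0$ for all sufficiently small $\xi$ in the open cone $\langle\xi,Av\rangle>\frac12|\xi||Av|$. This set has positive Gaussian measure. Hence $Q_1(v)>0$ implies $Q_2(v)>0$, which says $\ker Q_2\subset\ker Q_1$. In finite dimension it follows that $Q_1\le CQ_2$ for some $C$.

On $\mathcal B$ we have $\psi\ge\delta^2/\Omega$. Since $(z_t,\xi_t)$ is independent of $B_t$, (16) gives
$$\mathbb E|D_{t+1}|^2\le\mathbb E|D_t|^2-C^{-1}\mathbb E|u_t|^2.$$
Summing yields $\sum_t\mathbb E|u_t|^2\le C|D_0|^2$. Under A3, enlarge $\kappa$ to cover $\mathcal B$. Then (10) gives $\mathbb E|u_t|^2\ge\mu\,\mathbb E|D_t|^2/(4w_N)$, which proves geometric decay. Monotonicity then gives almost sure convergence.

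*Proof of (b).* Each secant slope is the average of $\sigma'$ over a segment, so it is analytic in the endpoints. The same holds for $\bar e^{N+1}$. Thus $\delta$ is analytic in $\theta=(W,B,z)$ and $\xi$. From $\delta=\xi^\top\bar Av$ we get $\nabla_\xi\delta(\theta,0)=Av=u$.

By A4, $\theta$ stays in a fixed ball. For $|\xi|\le1$, the norm $|\Phi|$ is bounded and the Gaussian density is bounded below. Lemma 4 therefore provides $\nu_0>0$ such that $\mathbb E_t\psi\ge4\nu_0|u_t|^2$ on every trial.

Let $Z^{i+1}=\tilde e^{i+1}(h^i)^\top$. By (9), $\langle D,Z\rangle=\langle r,h\rangle\le(1+\kappa)|u||h|$. Also $2\eta|\langle U,Z\rangle|\le\frac12|U|^2+2\eta^2|Z|^2$. Combining these with (13) and (16),
$$|D_{t+1}|^2\le|D_t|^2-\tfrac12\psi+2\eta(1+\kappa)|u_t||h|+3\eta^2|Z|^2.$$
Since $h$ and $Z$ are bounded, the last two terms total at most $\nu_0|u_t|^2+C\eta^2$. Hence
$$\mathbb E_t|D_{t+1}|^2\le|D_t|^2-\nu_0|u_t|^2+C\eta^2.$$
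Take expectations and sum. ∎

### A.5 Training and the lower bound

**Corollary 1.** *Assume A1, A2 and A4, with sets that do not depend on $T$. Let the examples be i.i.d., and let $\sigma'$ and $\nabla\ell(\cdot,y)$ be Lipschitz, uniformly in $y$. Put $F(W)=\mathbb E\mathcal L+\frac\gamma2|W|^2$. On $\prod_i\mathcal K^i$, let the positive constants $\beta$, $F_0$ and $\varsigma^2$ bound, respectively, the Lipschitz constant of $\nabla F$, the gap $F(W_0)-\min F$, and the total variance of the backpropagated gradient. Write $X^2=T^{-1}\sum_{t<T}\mathbb E|\nabla F(W_t)|^2$.*

*Take $\eta=\sqrt{2F_0/(\beta\varsigma^2T)}$. Use either rule (5) with $\alpha=\alpha_*$ and $c\le T^{-1/2}$, or rule (6) with any fixed $c$ under the hypotheses of Theorem 3(b). Then*
$$X^2\le\varsigma\sqrt{2\beta F_0/T}+O(T^{-3/4}).$$
*Rule (4) with $\eta=T^{-3/5}$, $\alpha=\alpha_*T^{-2/5}$ and $c\le T^{-1/5}$ gives $X^2=O(T^{-2/5})$.*

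*Proof.* With $\eta'=\eta/(1+\gamma\eta)$, update (3) reads $W_{t+1}=W_t-\eta'(\Gamma_t+\Xi_t)$. Here $\Gamma_t$ is the backpropagated gradient plus $\gamma W_t$, which is unbiased for $\nabla F(W_t)$. The error satisfies $|\Xi_t|\le H|u_t|$. Let $Y^2=T^{-1}\sum_t\mathbb E|\Xi_t|^2$. Summing the descent inequality for $\beta$-smooth functions and applying the Cauchy–Schwarz and Minkowski inequalities gives
$$X^2\le\frac{F_0}{\eta'T}+XY+\frac{\beta\eta'}2\Big(\sqrt{X^2+\varsigma^2}+Y\Big)^2.\tag{17}$$
By compactness $X$ is bounded.

For rules (5) and (6), Lemma 2 and Theorems 2 and 3 give $Y^2=O(1/T)$. Then (17) first yields $X^2=O(T^{-1/2})$. Substituting this back gives
$$X^2\le\frac{F_0}{\eta T}+\frac{\beta\eta\varsigma^2}2+O(T^{-3/4}),$$
which is the claim. For rule (4), (14) gives $Y^2=O(T^{-2/5})$. Use $XY\le(X^2+Y^2)/2$ in (17). ∎

**Proposition 1.** *Take a linear network with $N$ hidden layers of width $m$ and $k$ outputs. Let $W^i=I$ for $i\le N$, $b=0$, $x=0$ and $\ell(a,y)=\langle y,a\rangle$. Draw the rows $\omega_1,\dots,\omega_k$ of $W^{N+1}$ independently and uniformly from the unit sphere. Run $k$ blocks of $m$ trials, with $y$ equal to $G$ times the $l$-th basis vector in block $l$.*

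*A learner knows this construction and sees the noise-free pass. On each trial it outputs $g_t$, chooses any perturbation, and observes only the perturbed loss. Then*
$$\sum_{t<mk}\mathbb E|g_t-\lambda_t|^2\ge\tfrac12nkG^2.$$

*Proof.* In block $l$, every $\lambda^i$ equals $G\omega_l$. A trial reveals only $\langle\omega_l,\sum_i\xi^i\rangle$, and earlier blocks are independent of $\omega_l$. By Gram–Schmidt, and by giving the learner extra information if necessary, we may assume that the first $j$ trials of the block reveal the components of $\omega_l$ along $j$ adaptively chosen orthonormal directions.

By rotational invariance and induction, the remaining component is conditionally uniform on a centered sphere in the $(m-j)$-dimensional complement. The next trial removes a fraction $1/(m-j)$ of its squared length in expectation. Its expected squared length after $j$ trials is therefore $(m-j)/m$. Its conditional mean is zero, so the next prediction has expected squared error at least $NG^2(m-j)/m$. Summing over $j$ and $l$ gives $Nk(m+1)G^2/2$, and $n=Nm$. ∎

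To compare with Theorem 2, start from $B^i=I$ for $i\le N$ and $B^{N+1}=0$, so that $|D_0|^2=k$. Let $\mathcal K^i$ be the operator-norm unit ball for $i\le N$, and let $\mathcal K^{N+1}$ consist of the matrices whose rows have norm at most one. Then $\kappa=1$ and $\varepsilon=0$. With $\eta=0$ and $\alpha=\alpha_*$, (14) bounds the residual rule's error over all time by $8KN^2nkG^2$. This is within a factor $16KN^2$ of the lower bound.

In the same network with $N=k=1$ and Gaussian noise, (2) gives $\hat B^\top=T^{-1}\sum_t\langle\omega_1,\xi_t\rangle\xi_t$. Its mean squared error is exactly $(m+1)/T$.

### A.6 Discussion of assumptions

**A2** covers identity, tanh, sigmoid and ReLU units, with squared error or cross-entropy on bounded data. It excludes analytic activations of unbounded slope. A Lipschitz function is differentiable off a null set. By Fubini's theorem, for any frozen $W$ and any $\rho$, the differentiability requirement on $\sigma$ therefore holds for almost every choice of biases.

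**A3** is used only to recover the weights, and without it the gradient does not determine them. If $v^\top e^i=0$ almost surely for some $v\ne0$, then adding $v$ to any column of $B^i=W^i$ leaves every synthetic gradient exact.

In tanh networks A3 is generic, whatever the widths. Take zero biases, $\ell=\frac12|a-y|^2$ and bounded data. Suppose the support of $x$ has non-empty interior and $\mathrm{Cov}(y\mid x)\succeq\mu_0I$ with $\mu_0>0$. Then $\mathbb E[e^i(e^i)^\top]\succeq\mu_0\mathbb E[J_i^\top J_i]$, where $J_i=\partial a^{N+1}/\partial a^i$. This settles $i=N+1$.

For $2\le i\le N$, the determinant of $\mathbb E[J_i^\top J_i]$ is analytic in $W$, so it suffices to find one $W$ where it is non-zero. Choose $a^i_j=j\tau$ with $\tau=h^{i-1}_1(x)$ non-constant, and set all weights above layer $i$ to one. Each row of $J_i$ is then a positive multiple of $(\mathrm{sech}^2(j\tau))_j$. These analytic functions of $\tau$ have distinct decay rates, so they are linearly independent on every interval. The determinant is thus non-zero at this $W$, and A3 holds for almost every $W$.

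**A4** holds automatically when $\gamma>0$, the examples lie in a compact set, $\sigma$ is bounded, and $|\nabla\ell|\le G_{N+1}$ for some constant $G_{N+1}$. This includes tanh and sigmoid networks with cross-entropy, or with squared error on sigmoid outputs. In this case $H$ does not depend on the weights. For $i=N+1,\dots,1$ define
$$\varrho_i=\max\{|W_0^i|,\,|B_0^i|,\,G_iH/\gamma\},\qquad G_{i-1}=\varrho_iG_i,$$
omitting $B_0^1$. Let $\mathcal K^i$ be the Frobenius ball of radius $\varrho_i$. Projection of the feedback weights ensures $|\tilde e^i|\le G_i$. By (3) and induction on $t$,
$$|W^i_{t+1}|\le\frac{\varrho_i+\eta G_iH}{1+\gamma\eta}\le\varrho_i.$$
These sets depend on neither $\eta$ nor $T$, as Corollary 1 requires.
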